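# The Price of Iterating a Kernel in Semisupervised Regression

Claude

*Autonomous unpublished manuscript*

Zhang and Lv construct candidate kernels by repeatedly squaring a weak kernel over labeled and unlabeled inputs. We ask how much worse than the original kernel the $k$th candidate can be on a single problem, once its regularization parameter is tuned. We assume only a bounded kernel and square integrable outputs. Let there be $m$ labels, and let the original kernel be used with parameter $\lambda$. If $m\lambda/\log m\to\infty$, any fixed number of iterations multiplies the out-of-sample risk by at most $2+o(1)$, whatever the amount of unlabeled data, and no smaller constant works for all $k$. For finite samples with at least $m$ unlabeled points, the worst factor has exact order $(1+\min\{2^k,m\}/(m\lambda))^2$ once $2^k\ge\log m$. Without unlabeled points and with constant noise variance, it is $1+1/(m\lambda)$ up to a logarithm, for every $k$. Both finite-sample statements hold for $\lambda\ge m^{-2}$.

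## 1. Introduction

Reshaping the spectrum of a kernel with unlabeled data is a familiar idea, found in cluster kernels [1], Fredholm kernels [2], and spectrally transformed kernel regression [3]. Zhang and Lv [4] proposed a simple version: square the kernel repeatedly with respect to the pooled inputs, run regularized least squares with each iterate, and choose an iterate by validation. Their analysis replaces the empirical kernel by its population limit and assumes a smooth target. For such targets a gain is expected, because ridge regression saturates [5] while filters of higher qualification saturate later [6].

We study the opposite question: *can the iteration do harm, and how much?* Rates over a smoothness class cannot answer it, since the two algorithms must be compared on each individual problem. Such comparisons are known for some supervised methods. Dhillon et al. [7] compared principal component regression with ridge regression in fixed design, and Ali et al. [8] treated gradient flow. Wu et al. [9] proved that gradient descent dominates ridge regression in random design, for well-specified models with independent sub-Gaussian coordinates. Kernel features rarely have that structure. Moreover, with unlabeled data the algorithm of [4] is not a spectral filter, because its penalty does not commute with the labeled covariance operator.

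We answer the question for the empirical algorithm with no assumption on eigenvalues, eigenfunctions, or the target. The proof has two parts. The first is a lower bound on the risk of ridge regression that holds for every distribution and every $\lambda$. The second bounds the risk of every iterate by the same population quantities.

Section 2 sets up the algorithm, and Section 3 states the results and compares them with earlier work. Section 4 proves the upper bounds and Section 5 the lower bounds. Two routine proofs are in the Appendix.

## 2. The Iterated Algorithm

A *problem* consists of a compact metric space $X$, a Mercer kernel $K$ scaled so that $K(x,x)\le1$, and a distribution $\rho$ on $X\times\mathbb R$ with $\mathbb Ey^2<\infty$. Put $f_\rho(x)=\mathbb E(y\mid x)$ and $\sigma^2(x)=\operatorname{Var}(y\mid x)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$ and $\langle\cdot,\cdot\rangle$ for the inner product of the reproducing kernel Hilbert space $\mathcal H$ of $K$. The letters $C,c$ denote positive absolute constants.

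We observe $m\ge2$ independent pairs $(x_i,y_i)$ and $n\ge0$ further independent inputs from $\rho_X$. Starting from $K^0=K$, the iteration of [4] is

$$K^{k+1}(x,u)=\frac1{m+n}\sum_{i=1}^{m+n}K^k(x,x_i)K^k(u,x_i).$$

For $n=\infty$ the average means the $\rho_X$-integral. The estimators and their risks are

$$f^k_\eta=\arg\min_{f\in\mathcal H_{K^k}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\eta\|f\|_{K^k}^2\Big\},\qquad R_k(\eta)=\mathbb E\|f_\eta^k-f_\rho\|_\rho^2 .$$

Thus $R_0$ is the risk of ordinary kernel ridge regression.

**Definition 1.** The *price* $P_k(m,n,\lambda)$ is the least $P$ such that $\inf_{\eta>0}R_k(\eta)\le P\,R_0(\lambda)$ for every problem.

Let $Lg=\int g(x)K_x\,d\rho_X$. Define $\hat L$ and $\tilde L$ in the same way from the empirical measures of the labeled and the pooled inputs. Their restrictions to $\mathcal H$ are the covariance operators $T,\hat T,\tilde T$. Throughout, $p=2^k$. Induction gives

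$$K^k(x,u)=\langle K_x,\tilde T^{p-1}K_u\rangle. \tag{1}$$

In particular, the population operator of $K^k$ is $L^{2^k}$; the exponent appears as $2k$ in [4].

Write $\eta=\tau^p$ and $d(t)=\tau^{-p}t^{p-1}$, and set

$$D=d(\tilde T),\qquad G=D^{1/2}(I+D^{1/2}\hat TD^{1/2})^{-1}D^{1/2},\qquad F=I-G\hat T .$$

Then $F=(I+D\hat T)^{-1}$ and $G=FD$. The normal equation is $f=D\,m^{-1}\sum_i(y_i-f(x_i))K_{x_i}$, so $f^k_\eta=G\,m^{-1}\sum_iy_iK_{x_i}$. Given all inputs $\mathbf x$, therefore,

$$\mathbb E\big(\|f^k_\eta-f_\rho\|_\rho^2\mid\mathbf x\big)=\|G\hat Lf_\rho-f_\rho\|_\rho^2+\frac1{m^2}\sum_{i=1}^m\sigma^2(x_i)\|GK_{x_i}\|_\rho^2 . \tag{2}$$

## 3. Main Results

**Theorem 2.** *Let $k\ge1$ and $\ell=\min\{2^k,m,n\}$. For every $\lambda>0$,*

$$P_k(m,n,\lambda)\le C\Big(1+\frac{\ell+\log m}{m\lambda}\Big)^2 .$$

*If $n\ge m$ and $\lambda\ge m^{-2}$, then*

$$P_k(m,n,\lambda)\ge c\Big(1+\frac{\ell}{m\lambda}\Big)^2 .$$

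*The lower bound is attained on problems with at most two input points, $f_\rho\in\mathcal H$, and constant noise variance.*

Thus, when $n\ge m$ and $\log m/m\le\lambda=o(1)$, the price is bounded exactly when $k\le\log_2(m\lambda)+O(1)$. For fixed $k$ the constant can be made explicit.

**Theorem 3.** *Let $\lambda_m\to0$ and $m\lambda_m/\log m\to\infty$, and let $0\le n_m\le\infty$ be arbitrary. For each $k\ge1$,*

$$2-\epsilon_k\le\liminf_{m\to\infty}P_k(m,n_m,\lambda_m)\le\limsup_{m\to\infty}P_k(m,n_m,\lambda_m)\le2,$$

*where $\epsilon_k$ depends only on $k$ and tends to $0$ as $k\to\infty$.*

For $n=0$, the estimator $f^k_{\lambda^p}$ has the form $f_g=g(\hat T)m^{-1}\sum_iy_iK_{x_i}$ with $g(t)=t^{p-1}/(t^p+\lambda^p)$. This function satisfies

$$(t+\lambda)|g(t)|\le2,\qquad (t+\lambda)|1-tg(t)|\le2\lambda\qquad(t\ge0). \tag{3}$$

So do gradient flow, $g(t)=(1-e^{-t/\lambda})/t$, and principal component regression, $g(t)=\mathbf 1_{t\ge\lambda}/t$.

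**Theorem 4.** *Let $n=0$ and $\lambda\ge m^{-2}$, and let $\sigma^2(x)$ be constant. Every $g$ satisfying (3) obeys*

$$\mathbb E\|f_g-f_\rho\|_\rho^2\le C\Big(1+\frac{\log m}{m\lambda}\Big)R_0(\lambda).$$

*If also $\lambda\le1/6$, there is a noiseless problem on which every iterate with $k\ge1$, gradient flow, and principal component regression all have risk at least $cR_0(\lambda)/(m\lambda)>0$, however they are tuned.*

For constant noise variance, then, the unlabeled data cause both the square and the dependence on $k$ in Theorem 2. The growth in $k$ comes from rare samples, as the next result shows. Define

$$N(\lambda)=\operatorname*{ess\,sup}_x\,\langle K_x,(T+\lambda)^{-1}K_x\rangle\le1/\lambda .$$

**Theorem 5.** *Let $0<\delta<1$ and $m\ge80N(\lambda)\log(32m/\delta)$. For every $n$ there is an event $\Omega$ of probability at least $1-\delta$, depending only on the inputs, such that*

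$$\mathbb E\big[\mathbf 1_\Omega\|f^k_{\lambda^p}-f_\rho\|_\rho^2\big]\le CR_0(\lambda)\qquad\text{for all }k .$$

The analysis in [4] uses the population iteration, bounded outputs, and the projection $\pi_M$ onto $[-M,M]$. In that setting each iterate competes with all earlier ones.

**Corollary 6.** *Let $n=\infty$, $|y|\le M$, and $m\ge160N(\lambda)\log(32m/\delta)$. For all $k>j\ge0$,*

$$\mathbb E\big\|\pi_M\big(f^k_{\lambda^{2^k}}\big)-f_\rho\big\|_\rho^2\le CR_j\big(\lambda^{2^j}\big)+4M^2\delta .$$

We now compare these results with the closest earlier ones. Zhai et al. [3] bound the squared distance between the empirical-kernel and population-kernel estimators by a term of order $\eta^{-2}(m+n)^{-1/2}$, which requires far more unlabeled than labeled data. Our bounds are multiplicative and place no condition on $n$.

The factor $4$ of [7] concerns fixed design at matched parameters. The factor $1.69$ of [8] covers out-of-sample risk after averaging over the target. Theorem 3 concerns the tuned out-of-sample risk for each target. Exact learning curves for analytic filters were obtained in [10] under power-law and regularity assumptions, without unlabeled data.

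Finally, Theorem 4 gives the kind of dominance proved in [9] for every bounded design and for misspecified targets, when $\lambda\ge\log m/m$. The result of [9] also covers smaller $\lambda$ under its design assumption. Theorem 4 shows that no distribution-free extension exists for $\lambda\ll1/m$.

## 4. Error Analysis

Let $f_\tau=(T+\tau)^{-1}Lf_\rho$. We compare all risks with

$$B(\tau)=\|f_\rho-f_\tau\|_\rho^2,\qquad V(\tau)=\frac1m\int\sigma^2(x)\|(T+\tau)^{-1}K_x\|_\rho^2\,d\rho_X .$$

Quantities of this type appear in the upper bounds for ridge regression in [11]. We first need a lower bound. Its proof uses exchangeability, which was used for upper bounds in [12].

**Lemma 7.** *Let $A_0$ be a fixed positive invertible operator on $\mathcal H$, let $b_0\in\mathcal H$ and $g\in L^2_{\rho_X}$, and let $u_1,\dots,u_j$, $j\ge1$, be independent with law $\rho_X$. Put $A=A_0+\sum_iK_{u_i}\otimes K_{u_i}$ and $w=A^{-1}(b_0+\sum_ig(u_i)K_{u_i})$. Then*

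$$\mathbb E(w(u_1)-g(u_1))^2\le\tfrac94\,\mathbb E\|w-g\|_\rho^2 .$$

*Proof.* Add an independent point $u$ and call the new solution $w^+$. With $e=g(u)-w(u)$ and $h=\langle K_u,A^{-1}K_u\rangle$, we have $w^+=w+e(1+h)^{-1}A^{-1}K_u$. Hence

$$|g(u)-w^+(u)|\le|e|,\qquad (w^+(u_1)-w(u_1))^2\le\frac{e^2h}{(1+h)^2}\le\frac{e^2}4 .$$

By exchangeability, $\mathbb E(g(u_1)-w^+(u_1))^2\le\mathbb Ee^2=\mathbb E\|w-g\|_\rho^2$. Minkowski's inequality finishes the proof. □

**Proposition 8.** *For every problem and every $\lambda>0$,*

$$R_0(\lambda)\ge\frac4{25}\Big(B(\lambda)+\frac{V(\lambda)}{(1+2N(\lambda)/m)^2}\Big).$$

*Proof.* We treat the two terms of (2), with $G=(\hat T+\lambda)^{-1}$.

First let $w=G\hat Lf_\rho$ and $\bar w=\mathbb Ew$. Taking expectations in $\lambda w=\hat L(f_\rho-w)$ gives $\lambda\bar w=Lq$, where $q(u)=\mathbb E[(f_\rho-w)(x_1)\mid x_1=u]$. Therefore, in $L^2_{\rho_X}$,

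$$f_\rho-f_\lambda=\lambda(L+\lambda)^{-1}(f_\rho-\bar w)+(L+\lambda)^{-1}Lq .$$

Both operators are contractions. Jensen's inequality and Lemma 7 give $B(\lambda)\le\frac{25}4\mathbb E\|w-f_\rho\|_\rho^2$.

Next condition on $x_1=x$. Let $w=GK_x$, with conditional mean $\bar w$, and let $v=(T+\lambda)^{-1}K_x$. Taking expectations in $\lambda w=K_x-\hat Tw$ gives

$$\lambda\bar w=\omega K_x-Lq,\qquad \omega=1-\frac{\bar w(x)}m\ge0,\qquad q(u)=\frac{m-1}m\,\mathbb E[w(x_2)\mid x_2=u]. \tag{4}$$

Put $W=\|\bar w\|_\rho+\|q\|_\rho$. Lemma 7, with $A_0=m\lambda+K_x\otimes K_x$, $b_0=mK_x$ and $g=0$, shows that $W^2\le\frac{25}4\mathbb E\|w\|_\rho^2$. Applying $(T+\lambda)^{-1}$ to (4) gives $\omega\|v\|_\rho\le W$.

Equation (4) can also be written as $\bar w=\omega v+(T+\lambda)^{-1}L(\bar w-q)$. Evaluating at $x$ yields

$$m(1-\omega)=\omega v(x)+\langle v,\bar w-q\rangle_\rho\le\omega N(\lambda)+\|v\|_\rho W .$$

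Multiply by $\|v\|_\rho/m$, and use $\omega\|v\|_\rho\le W$ and $\|v\|_\rho^2\le v(x)\le N(\lambda)$. This gives $\|v\|_\rho\le(1+2N(\lambda)/m)W$. Square and integrate against $\sigma^2(x)\,d\rho_X/m$. □

For $\tau\ge\lambda$ we have $B(\tau)\le(\tau/\lambda)^2B(\lambda)$, $V(\tau)\le V(\lambda)$, and $N(\lambda)\le(\tau/\lambda)N(\tau)$. Consequently

$$B(\tau)+V(\tau)\le25(\tau/\lambda)^2R_0(\lambda)\qquad\text{if }\tau\ge\lambda\text{ and }N(\tau)\le m/2 . \tag{5}$$

Since $\|L\|\le1$, we also have

$$\|f_\rho\|_\rho^2\le(1+1/\lambda)^2B(\lambda)\le\tfrac{25}4(1+1/\lambda)^2R_0(\lambda). \tag{6}$$

We measure the sampling error by

$$\varepsilon(\tau)=\max_{S\in\{\hat T,\tilde T\}}\|(T+\tau)^{-1/2}(S-T)(T+\tau)^{-1/2}\| .$$

Let $\theta$ be the least $t\ge0$ with $\pm2(S-T)\preceq T+t$ for both choices of $S$, and let $\chi=\max\{1,4\theta/\tau\}$. For $t>0$, the events $\theta>t$ and $\varepsilon(t)>1/2$ coincide. The next lemma is proved in the Appendix.

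**Lemma 9.** *For $0<u\le1/2$,*

$$\mathbb P(\varepsilon(\tau)>u)\le32m\exp\Big(-\frac{u^2m}{5N(\tau)}\Big).$$

*Conditionally on any two inputs,*

$$\mathbb P\Big(\varepsilon(\tau)>u+\frac2{m\tau}\Big)\le32me^{-u^2m\tau/5},\qquad \mathbb P(\theta>t)\le40me^{-mt/20},$$

*and $\mathbb E\chi^q\le2$ whenever $q\ge1$ and $m\tau\ge80(q+\log(40m))$.*

Any two operators $S,S'$ among $T,\hat T,\tilde T$ satisfy $S\preceq3S'+2\theta$, and hence $S+\tau\preceq3\chi(S'+\tau)$. Introduce the dual norms $\|f\|_\pm=\|(\tilde T+\tau)^{\pm1/2}f\|_K$. Then

$$\|f\|_\rho\le\sqrt{3\chi}\,\|f\|_+,\qquad\|\hat Tf\|_-\le3\chi\|f\|_+,\qquad\|Lg\|_-\le\sqrt{3\chi}\,\|g\|_\rho . \tag{7}$$

In the same way, for $j=m$ or $j=m+n<\infty$,

$$\Big\|\frac1j\sum_{i\le j}a_iK_{x_i}\Big\|_-^2\le\frac{3\chi}j\sum_{i\le j}a_i^2 . \tag{8}$$

Put $\chi_0=1$ if $n\le m\tau/2$, and $\chi_0=\chi$ otherwise. In the first case $\tilde T\preceq\hat T+n/m$. In both cases, therefore,

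$$\tilde T\preceq3\hat T+\chi_0\tau/2 . \tag{9}$$

**Lemma 10.** *If $|\psi(t)|\le\tau^{-1}+d(t)$ for $t\ge0$, then*

$$\|F\psi(\tilde T)f\|_+\le100\,\chi\chi_0^p\,\|f\|_-\qquad(f\in\mathcal H).$$

*In particular, this bound holds for the operators $G$ and $\tau^{-1}F$.*

*Proof.* Let $\tau'=\chi_0\tau$ and $H=D^{1/2}\hat TD^{1/2}$. Considering $t\le\tau'$ and $t>\tau'$ separately shows that $\tau'd(t)\le td(t)+\chi_0^p$. By (9), $\tilde TD\preceq3H+\tau'D/2$. Together these give $\tau'D\preceq6H+2\chi_0^p$, and then

$$(\tilde T+\tau)D\preceq3H+\tfrac32\tau'D\preceq12\chi_0^p(I+H).$$

Hence $\|Gf\|_+\le12\chi_0^p\|f\|_-$.

Split $f=f_0+f_1$ along the spectral subspaces $\{\tilde T\le\tau\}$ and $\{\tilde T>\tau\}$. We have $Ff_0=f_0-G\hat Tf_0$ and $\|f_0\|_+\le2\tau\|f\|_-$. We also have $Ff_1=GD^{-1}f_1$ and $\|D^{-1}f_1\|_-\le\tau\|f\|_-$. With (7), this gives $\|Ff\|_+\le86\chi\chi_0^p\tau\|f\|_-$.

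Finally, $F\psi(\tilde T)=(\tau^{-1}F+G)\psi_0(\tilde T)$ for a function with $|\psi_0|\le1$. □

One difficulty remains in the variance. Each labeled input helps to build its own kernel, and $V(\tau)$ does not control this self-interaction. We remove it by an exact identity.

**Proposition 11.** *If $N(\tau)\le m/2$, then*

$$\mathbb E\big(\|f^k_{\tau^p}-f_\rho\|_\rho^2\mid\mathbf x\big)\le C\chi^4\chi_0^{2p}Z .$$

*Here $Z$ does not depend on $k$, satisfies $\mathbb EZ\le3(B(\tau)+V(\tau))$, and is a sum of nonnegative terms, each depending on at most two inputs.*

*Proof.* Let $r=f_\rho-f_\tau$, so that $\tau f_\tau=Lr$. Then $G\hat Lf_\rho-f_\tau=G\hat Lr-\tau^{-1}FLr$. Lemma 10, (7) and (8) give

$$\|G\hat Lf_\rho-f_\rho\|_\rho^2\le C\chi^4\chi_0^{2p}\Big(\|r\|_\rho^2+\frac1m\sum_{i\le m}r(x_i)^2\Big). \tag{10}$$

Fix $i\le m$, and let $x=x_i$ and $v=(T+\tau)^{-1}K_x$. Let $\hat T'$ and $\tilde T'$ be $\hat T$ and $\tilde T$ with the $i$th summand deleted. Put $\hat s=\tau v(x)/m$ and $s=\tau v(x)/(m+n)$, so that $0\le s\le\tau/2$. For $n=\infty$, take $s=0$ and $\tilde T'=T$. Since $K_x=\tau v+Tv$,

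$$(\tilde T-s)v=\tilde T'v+\frac s\tau Tv=:\zeta,\qquad Fv=v-G\hat T'v-\frac{\hat s}\tau GK_x .$$

Let $\psi(t)=\tau(d(t)-d(s))/(t-s)$. Then $\tau Dv=\tau d(s)v+\psi(\tilde T)\zeta$. Substituting into $GK_x=\tau FDv+GTv$ yields

$$(1+\hat s\,d(s))\,GK_x=\tau d(s)\,(v-G\hat T'v)+F\psi(\tilde T)\zeta+GTv .$$

Here $0\le\tau d(s)\le1$. The polynomial $\psi$ has nonnegative coefficients, so $\psi(t)\le\psi(\tau)\le2/\tau$ for $t\le\tau$. For $t>\tau$ we have $\psi(t)\le2d(t)$. Lemma 10 therefore applies to $\psi/2$, and with (7) and (8) it gives

$$\|GK_x\|_\rho^2\le C\chi^4\chi_0^{2p}\big(\|v\|_\rho^2+\langle v,\hat T'v\rangle+\langle v,\tilde T'v\rangle\big). \tag{11}$$

Given $x_i$, the bracket has expectation at most $3\|v\|_\rho^2$. Insert (10) and (11) into (2). □

*Proof of the upper bound in Theorem 2.* Suppose first that $\min\{p,n\}>m$. Then $\ell=m$, and the claim follows from (6), since $R_k(\eta)\to\|f_\rho\|_\rho^2$ as $\eta\to\infty$.

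Otherwise take $\tau=\lambda+C_0(\ell+\log m)/m$, with $C_0$ a large absolute constant. If $\ell=n$, then $\chi_0=1$; if not, then $\ell=p$. In both cases $\chi^4\chi_0^{2p}\le\chi^{2\ell+4}$. Apply the conditional moment bound of Lemma 9 to each term of $Z$. This gives $R_k(\tau^p)\le C(B(\tau)+V(\tau))$, and (5) concludes the proof. □

*Proof of Theorem 5.* Take $\tau=\lambda$ and $\Omega=\{\theta\le\lambda/4\}$. Since $N(\lambda/4)\le4N(\lambda)$, Lemma 9 gives $\mathbb P(\Omega^c)\le\delta$. On $\Omega$ we have $\chi=\chi_0=1$. Apply Proposition 11 and (5). □

*Proof of the upper bound in Theorem 4.* The variance of $f_g$ is $\sigma^2m^{-1}\mathbb E\operatorname{tr}(T\hat Tg(\hat T)^2)$. By (3), it is at most four times the variance of ridge regression.

For the bias, let $w=(\hat T+\lambda)^{-1}\hat Lf_\rho$ and $u=g(\hat T)\hat Lf_\rho-w$, and put

$$Y=\frac1m\sum_i(w(x_i)-f_\rho(x_i))^2\le\frac1m\sum_if_\rho(x_i)^2 .$$

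Condition (3) implies $|g(t)-(t+\lambda)^{-1}|\le4\lambda(t+\lambda)^{-2}$. Diagonalizing the Gram matrix then gives $\langle u,(\hat T+\lambda)u\rangle\le16Y$. Since $T\preceq2\hat T+\theta$,

$$\|u\|_\rho^2\le16(2+\theta/\lambda)Y .$$

By Lemma 7, $\mathbb EY\le\frac94R_0(\lambda)$. Let $t_0=100\log m/m$ and write $\theta\le t_0+(\theta-t_0)_+$. Lemma 9, (6) and $\lambda\ge m^{-2}$ give

$$\mathbb E(\theta Y)\le t_0\,\mathbb EY+800m^{-5}\|f_\rho\|_\rho^2\le C\frac{\log m}mR_0(\lambda).$$

Together with $\mathbb E\|w-f_\rho\|_\rho^2\le R_0(\lambda)$, this proves the bound. □

The sharp constant requires the leading term of the risk. Let $\varphi(t)=t^p/(t^p+\tau^p)$ and

$$S_k(\tau)=\|(1-\varphi(L))f_\rho\|_\rho^2+\frac1m\int\sigma^2(x)\|T^{p-1}(T^p+\tau^p)^{-1}K_x\|_\rho^2\,d\rho_X .$$

Note that $S_0=B+V$.

**Proposition 12.** *Fix $k\ge0$. As $m\to\infty$ and $m\tau/\log m\to\infty$,*

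$$R_k(\tau^p)=S_k(\tau)+o(1)\,S_0(\tau),$$

*uniformly over all problems and all $n$.*

*Proof.* We use the linearization device familiar from random matrix theory. On $\mathcal H^p$, let $U(w_1,\dots,w_p)=(w_p,-w_1,\dots,-w_{p-1})$, and set

$$\mathbb L=\operatorname{diag}(\hat L,\tilde L,\dots,\tilde L),\qquad\mathbb M=\mathbb L+\tau U,\qquad\mathbb M_0=T+\tau U .$$

If $\mathbb M\mathbf w=(b,0,\dots,0)$, then $w_1=\tau Dw_p=D(b-\hat Tw_1)$, so $w_1=Gb$. The matrix $-U$ is orthogonal, and its eigenvalues satisfy $z^p=-1$. For such $z$ and $t\ge0$,

$$|t-\tau z|\ge(t+\tau)\sin\frac\pi{2p}\ge\frac{t+\tau}p . \tag{12}$$

Let $|\cdot|_\pm=\|(T+\tau)^{\pm1/2}\cdot\|$ on $\mathcal H^p$. By (12), $\mathbb M_0^{-1}$ has norm at most $p$ from $|\cdot|_-$ to $|\cdot|_+$. Let $\mathbb M'$ be $\mathbb M$ with the summands of $x_1$ deleted, and let $\Omega=\{\varepsilon(\tau)\le1/(4p)\}$. Once $m\tau\ge4p$, both $\mathbb M^{-1}$ and $\mathbb M'^{-1}$ exist on $\Omega$ and have norm at most $2p$.

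By Lemma 9, $\mathbb P(\Omega^c)\to0$ uniformly, even conditionally on two inputs. Proposition 11 and the conditional Cauchy–Schwarz inequality then show that $\Omega^c$ contributes $o(1)S_0(\tau)$ to the risk. It remains to evaluate (2) on $\Omega$.

For the bias, let $\mathbf f=(f_\rho,0,\dots,0)$ and

$$\mathbf r=\mathbf f-\mathbb M_0^{-1}L\mathbf f=\tau U(L+\tau U)^{-1}\mathbf f .$$

The first coordinate of $\mathbf r$ is $(1-\varphi(L))f_\rho$, and $\|\mathbf r\|_\rho^2\le p^2B(\tau)$ by (12). Moreover,

$$\mathbb M^{-1}\mathbb L\mathbf f-\mathbf f=-\mathbf r+\mathbb M^{-1}(\mathbb L-L)\mathbf r,\qquad\mathbb E|(\mathbb L-L)\mathbf r|_-^2\le\frac{\|\mathbf r\|_\rho^2}{m\tau}.$$

So the bias contributes $\|(1-\varphi(L))f_\rho\|_\rho^2+o(1)B(\tau)$.

For the variance, condition on $x_1=x$ and let $v=(T+\tau)^{-1}K_x$. With $e_j$ the standard basis of $\mathbb R^p$, put $\mathbf v_j=\mathbb M_0^{-1}(e_jK_x)$ and $\mathbf v_j'=\mathbb M'^{-1}(e_jK_x)$. Then $\|\mathbf v_j\|_\rho\le p\|v\|_\rho$, and

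$$\mathbf v_j'-\mathbf v_j=\mathbb M'^{-1}(\mathbb M_0-\mathbb M')\mathbf v_j,\qquad\mathbb E|(\mathbb M_0-\mathbb M')\mathbf v_j|_-^2\le\Big(\frac1{m\tau}+\frac1{m^2}\Big)\|\mathbf v_j\|_\rho^2 .$$

The vector $\mathbf w=\mathbb M^{-1}(e_1K_x)$ satisfies $\mathbb M'\mathbf w=aK_x$ for some $a\in\mathbb R^p$ with $|a-e_1|\le|\mathbf w(x)|/m\le2p/(m\tau)$. Thus $\mathbf w=\sum_ja_j\mathbf v_j'$, and

$$\mathbb E\big[\mathbf 1_\Omega\|\mathbf w-\mathbf v_1\|_\rho^2\big]=o(1)\|v\|_\rho^2 .$$

The first coordinates of $\mathbf w$ and $\mathbf v_1$ are $GK_x$ and $T^{p-1}(T^p+\tau^p)^{-1}K_x$. Integrating against $\sigma^2(x)\,d\rho_X/m$ completes the proof. □

*Proof of the upper bound in Theorem 3.* There is a probability measure $\nu$ on $(0,\infty)$ with

$$\int\frac{t^p}{t^p+s}\,d\nu(s)=\frac{t^2}{t^2+1}\qquad(t\ge0).$$

For $p=2$ it is the point mass at $1$. For $\beta=2/p<1$, Stieltjes inversion of $u^{\beta-1}/(1+u^\beta)$ gives the classical Lamperti density

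$$\frac{\sin\pi\beta}{\pi}\,\frac{s^{\beta-1}}{s^{2\beta}+2s^\beta\cos\pi\beta+1}.$$

Take $\tau=\lambda s^{1/p}$. Since $0\le\varphi\le1$,

$$\int\varphi^2d\nu\le\frac{t^2}{t^2+\lambda^2}\le\frac{2t^2}{(t+\lambda)^2},\qquad\int(1-\varphi)^2d\nu\le\frac{\lambda^2}{t^2+\lambda^2}\le\frac{2\lambda^2}{(t+\lambda)^2}.$$

Hence $\int S_k(\tau)\,d\nu\le2S_0(\lambda)$. Fix a compact $I\subset(0,\infty)$ with $\nu(I)\ge1-\delta$. For each problem, some $s\in I$ gives $S_k(\tau)\le2S_0(\lambda)/(1-\delta)$. Also $S_0(\tau)\le C_IS_0(\lambda)$ on $I$. Apply Proposition 12 to $R_k(\tau^p)$ and to $R_0(\lambda)$, and then let $\delta\to0$. □

## 5. Extremal Examples

The lower bounds come from finite input spaces on which the estimators can be computed exactly. First note that $P_k\ge1$. Indeed, if $K\equiv1$, $f_\rho\equiv1$ and $\sigma^2=m\lambda$, then all iterates coincide and $\lambda$ is the optimal parameter.

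### 5.1. Two Points: The Lower Bound in Theorem 2

Let $X=\{a,b\}$ and $\rho_X(b)=\mu=\ell/(16m)$. Set

$$K(a,a)=\alpha=10^{-4}\mu,\qquad K(b,b)=1,\qquad K(a,b)=\gamma=\big(\alpha^p(144\mu)^{1-p}\big)^{1/2}.$$

Then $\gamma^2\le\alpha/2$, so $K$ is a kernel. The labels are noiseless, with $f_\rho=K_a/\alpha$. Thus $f_\rho(a)=1$, $\mu f_\rho(b)^2\le1$, and $\|f_\rho\|_\rho^2\le2$.

*The original kernel.* Let $\hat\pi$ be the fraction of labeled inputs equal to $a$, and let $t=(1-\hat\pi)/(1-\hat\pi+\lambda)$. Solving a $2\times2$ system gives

$$f_\rho-f^0_\lambda=\frac{\lambda}{\lambda+\hat\pi(\alpha-t\gamma^2)}\cdot\frac{K_a-t\gamma K_b}{\alpha}.$$

The second factor lies between $0$ and $f_\rho$ at both points. Also $\mathbb P(\hat\pi<1/2)\le2^m\mu^{m/2}\le2^{-m}$. Since $\lambda\ge m^{-2}$,

$$R_0(\lambda)\le2\big((4\lambda/\alpha)^2+2^{-m}\big)\le C(m\lambda/\ell)^2 . \tag{13}$$

*The iterate.* Let $\tilde\mu$ be the pooled frequency of $b$. Formula (1) is a sum over $2^{p-1}$ paths with nonnegative weights. The path from $a$ that moves to $b$ and stays there gives $K^k(a,b)\ge\gamma\tilde\mu^{p-1}$.

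Suppose $\tilde\mu\le\beta:=72\mu$. Then $K^k(a,a)$ is at most the first diagonal entry of

$$\begin{pmatrix}\alpha&\gamma\sqrt\beta\\\gamma\sqrt\beta&\beta\end{pmatrix}^p .$$

All entries of the matrix being powered are at most $\beta$, and a closed path from $a$ that visits $b$ has at least two off-diagonal steps. Therefore

$$K^k(a,a)\le\alpha^p+\gamma^2(2\beta)^{p-1}=2\alpha^p . \tag{14}$$

*Case $\eta\ge64\alpha^p$.* By Markov's inequality, with probability at least $1/2$ we have both $\tilde\mu\le72\mu$ and $m^{-1}\sum_iy_i^2\le8$. On that event $\eta\|f_\eta^k\|_{K^k}^2\le8$, so (14) gives $|f_\eta^k(a)|\le1/2$. Hence $R_k(\eta)\ge1/9$.

*Case $\eta<64\alpha^p$.* Consider the event that all labeled inputs equal $a$ and $\mu/4\le\tilde\mu\le72\mu$. Since $n\mu\ge1/8$, the Paley–Zygmund and Markov inequalities show that the unlabeled count of $b$ lies in $[n\mu/2,72n\mu]$ with probability at least $1/36-1/72$. As $n\ge m$, our event has probability at least $(1-\mu)^m/72\ge e^{-p/8}/72$. The same bound is immediate for $n=\infty$.

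On this event $f_\eta^k(b)=K^k(a,b)/(K^k(a,a)+\eta)$, so

$$\mu f_\eta^k(b)^2\ge\frac{\mu\gamma^2(\mu/4)^{2p-2}}{(66\alpha^p)^2}=\frac{10^4}{66^2}\Big(\frac{10^4}{2304}\Big)^{p-1}\ge4^{p-1}.$$

Because $\mu f_\rho(b)^2\le1$, the squared error is at least $4^{p-2}$. Hence $R_k(\eta)\ge4^{p-2}e^{-p/8}/72\ge1/100$.

Thus $\inf_\eta R_k(\eta)\ge1/100$. Together with (13) and $P_k\ge1$, this completes the proof of Theorem 2. □

### 5.2. A Narrow Spectrum: The Lower Bound in Theorem 3

Let $J=\lfloor\sqrt p\rfloor$ and let $\rho_X$ be uniform on $\{1,\dots,J\}$. Take the diagonal kernel $K(j,j)=J\lambda e^{j/J^2}$, which is bounded by $1$ for small $\lambda$. Let $f_\rho\equiv1$ and $\sigma^2=m/J$. The ridge shrinkage factors differ from $1/2$ by at most $1/(4J)$, so Proposition 12 gives

$$\limsup_m R_0(\lambda_m)\le\frac12+\frac1{8J^2}.$$

Let $\hat\pi_j$ and $\tilde\pi_j$ be the labeled and pooled frequencies of $j$. Put $t_j=K(j,j)^p\tilde\pi_j^{p-1}\hat\pi_j$ and $a_j=t_j/(t_j+\eta)$. When all $\hat\pi_j>0$, the conditional risk of $f_\eta^k$ is

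$$\frac1J\sum_{j=1}^J\Big((1-a_j)^2+\frac{a_j^2}{J\hat\pi_j}\Big).$$

Both $J\hat\pi_j$ and $J\tilde\pi_j$ tend to $1$ in probability. With probability tending to one, the numbers $\log t_j$ are therefore at least $1/2$ apart. Then, for all $\eta$,

$$\sum_ja_j(1-a_j)\le\sum_je^{-|\log t_j-\log\eta|}\le6 .$$

Since $(1-a)^2+a^2=1-2a(1-a)$, we get $\liminf_m\inf_\eta R_k(\eta)\ge1-12/J$. The ratio of the two bounds tends to $2$ as $k\to\infty$. □

### 5.3. Four Points: The Lower Bound in Theorem 4

Let $X=\{a_1,a_2,b_1,b_2\}$, with $\rho_X(b_i)=1/(4m)$ and $\rho_X(a_i)=1/2-1/(4m)$. Put $h_1=1$ and $h_2=3$. Define a feature map into $\mathbb R^2$ and noiseless labels by

$$\Phi(a_i)=\sqrt{2h_i\lambda}\,e_i,\qquad\Phi(b_i)=e_i,\qquad y(a_i)=\sqrt{2h_i\lambda},\qquad y(b_i)=\frac{h_i}{1+h_i}.$$

Let $K(x,u)=\Phi(x)\cdot\Phi(u)$. Every estimator considered has the form $w\cdot\Phi$.

Let $\hat\pi_i$ and $\hat\mu_i$ be the frequencies of $a_i$ and $b_i$. Ridge regression has $w_i\in[0,1]$ and

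$$w_i-y(b_i)=\frac{\lambda\,y(b_i)(2\hat\pi_i-1)}{2h_i\lambda\hat\pi_i+\hat\mu_i+\lambda}.$$

Since $\mathbb E(2\hat\pi_i-1)^2\le2/m$, we get $0<R_0(\lambda)\le4\lambda+m^{-2}\le5\lambda$.

With probability at least $1/4$, neither $b_i$ is sampled and $\hat\pi_2\ge\hat\pi_1$. On that event a filter $g$ gives $w_i=t_ig(t_i)$, where $t_i=2h_i\lambda\hat\pi_i$ and $t_2\ge3t_1$. If $w_1\ge9/20$, then $w_2\ge81/92$ for every iterate with $k\ge1$, $w_2\ge1-(11/20)^3$ for gradient flow, and $w_2=1$ for principal component regression. Each of these exceeds $4/5$.

Hence $|w_i-y(b_i)|\ge1/20$ for some $i$, whatever the tuning. The risk is therefore at least $1/(6400m)$, which proves the claim. □

## 6. Conclusions and Discussions

We have determined what the kernel iteration of [4] can cost on an individual problem. When $\lambda\gg\log m/m$, a fixed number of iterations costs asymptotically at most a factor of two, with any amount of unlabeled data. With at least $m$ unlabeled points, the guarantee on expected risk lasts for $\log_2(m\lambda)+O(1)$ iterations. Beyond that, the worst case grows like $4^k$ until $2^k$ reaches $m$. Section 5.1 shows the cause: unlabeled points can remove the penalty in a region that has received no label.

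Two gaps remain. For $2^k<\log m$, the bounds of Theorem 2 differ by a factor of order at most $\log^2m$, and the bounds of Theorem 4 differ by $\log m$. We do not know whether these logarithms are needed. Also, we have compared an iterate with earlier iterates other than $K^0$ only for the population iteration.

## Appendix

We use the following Bernstein inequality [13, Theorem 7.7.1], applied to both signs. It extends to Hilbert spaces by finite-dimensional approximation, as in [14]. Let $Z_i$ be independent, centered, self-adjoint random operators with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq W$. For $u\ge\|W\|^{1/2}+b/3$,

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>u\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{u^2/2}{\|W\|+bu/3}\Big). \tag{A.1}$$

*Proof of Lemma 9.* Let $b=N(\tau)/m$. We may assume $0<b<u^2/5$, since otherwise the first bound is trivial. Apply (A.1) to the centered summands of $(T+\tau)^{-1/2}S(T+\tau)^{-1/2}$, for $S=\hat T$ and $S=\tilde T$. Take $W=b(T(T+\tau)^{-1}+e\otimes e)$, with $e$ any unit vector. Then $b\le\|W\|\le2b$ and $\operatorname{tr}W\le b(N(\tau)+1)\le2mb$. This gives the first bound.

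Replacing two inputs by independent copies changes $\hat T$ and $\tilde T$ by at most $2/m$ in norm. It therefore changes $\varepsilon(\tau)$ by at most $2/(m\tau)$ and $\theta$ by at most $4/m$. The conditional tail bounds follow from $N(t)\le1/t$ and $32e^{1/5}<40$.

Finally, $qs^{q-1}\le e^{qs}$ for $q,s\ge1$. So, conditionally,

$$\mathbb E\chi^q\le1+40m\int_1^\infty e^{qs-m\tau s/80}\,ds\le2 .\qquad\square$$

*Proof of Corollary 6.* For $n=\infty$, $K^j$ is a deterministic Mercer kernel bounded by $1$, and $K^k$ is its $(k-j)$th iterate. Let $q=2^j$. Since $t^q/(t^q+\lambda^q)\le2t/(t+\lambda)$, Mercer's expansion shows that the quantity $N$ for $K^j$ at $\lambda^q$ is at most $2N(\lambda)$. Apply Theorem 5 with base kernel $K^j$. The projection does not increase the squared error on $\Omega$, and it bounds that error by $4M^2$ elsewhere. □
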